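\documentclass[12pt]{article}
\usepackage[margin=3cm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\numberwithin{equation}{section}

\newcommand{\E}{{\rm E}}
\newcommand{\Cov}{{\rm Cov}}
\newcommand{\tr}{{\rm tr}}
\newcommand{\lo}{^{\rm lo}}
\newcommand{\hi}{^{\rm hi}}
\newcommand{\fp}{\overline{f'}}
\newcommand{\fs}{\overline{f^2}}
\newcommand{\ft}{\overline{f^{(3)}}}

\begin{document}

\noindent\textbf{\Large On a short proof of the asymptotic linearization theorem for nonlinear source mixtures}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\section*{Abstract}
Principal component analysis (PCA) can undo a nonlinear mixture of independent sources, up to a rotation, when the sources are numerous and the sensors are far more numerous. This is the asymptotic linearization theorem of Isomura and Toyoizumi. Here we give a short proof, obtained by averaging over the Gaussian mixing weights before averaging over the sources. In this order the argument of the nonlinearity is exactly Gaussian, so the proof needs no central limit approximation, no derivatives of the nonlinearity, and no spectral analysis of Hadamard powers. We obtain the spectral gap, the recovery rate, and the leading-order error covariance, all in operator norm. The proof also corrects the covariance formula: for sources of excess kurtosis $\kappa$, its second term carries a factor $1+\kappa/2$.

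\section{Introduction}
Blind source separation asks for hidden independent sources given only their mixtures. For linear mixtures it is solved by PCA followed by independent component analysis (ICA) (Comon, 1994), whereas general nonlinear mixtures do not determine their sources (Hyv\"arinen \& Pajunen, 1999). Isomura and Toyoizumi (2021) found that high dimensionality removes this obstacle. If $N_s$ sources are mixed through $N_f$ random nonlinear bases, the whitened major principal components equal a rotation of the sources, with an element-wise error of order $\sqrt{N_s/N_f}+1/\sqrt{N_s}$.

Their derivation fixes the weights and averages over the sources. It requires an Edgeworth-type approximation for pairs of linear mixtures, a covariance series in the derivatives of the nonlinearity, a description of the eigenmodes of Hadamard powers of a Wishart matrix, and a perturbation expansion of the principal components. These steps are carried out to leading order. The theorem was later applied to time series (Isomura \& Toyoizumi, 2020); we know of no independent proof.

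Related covariance estimates appear in the theory of random features. Hu and Lu (2023) treat Gaussian inputs with proportional dimensions. Mei et al.\ (2022) treat polynomial scalings under spectral assumptions, which they verify on the sphere and the hypercube. Their argument, like the general bound of Kaushik et al.\ (2025), uses decoupling and matrix concentration.

In this work we reverse the two averages, after which three lemmas of a few lines each suffice. Several ideas are borrowed. The Hermite expansion in the weights is the dual activation calculus of Daniely et al.\ (2016). Viewing a feature as an integral operator with two associated kernels, and using hypercontractivity on its low-degree part, follows Mei et al.\ (2022). Bounding low degrees by a trace moment and high degrees by the Frobenius norm follows El Karoui (2010). The PCA step adapts the argument of Davis and Kahan (1970).

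\section{Results}
\subsection{Overview}
Write $n=N_s$ and $N=N_f$. Sources $s\in\mathbb{R}^n$, with mean zero and identity covariance, generate the inputs
\begin{equation}
x=Bf(As+a),
\end{equation}
where $A\in\mathbb{R}^{N\times n}$, $a\in\mathbb{R}^N$, $B\in\mathbb{R}^{N_x\times N}$, and $f$ acts element-wise. The symbols $\E$ and $\Cov$ refer to the sources alone. Let $f=(f_1,\dots,f_N)^T$ also denote the vector $f(As+a)$, and put
\[
H=\E[fs^T],\qquad \phi=f-\E[f]-Hs,\qquad \Sigma=\Cov[\phi].
\]
Since $\phi$ is uncorrelated with $s$,
\begin{equation}\label{split}
x-\E[x]=BHs+B\phi,\qquad \Cov[x]=BHH^TB^T+B\Sigma B^T .
\end{equation}
The PCA encoder is $u=\Omega_M\Lambda_M^{-1/2}P_M^T(x-\E[x])$. Here $\Lambda_M$ and $P_M$ hold the $n$ largest eigenvalues of $\Cov[x]$ and their eigenvectors, and $\Omega_M$ is any orthogonal matrix.

For a standard Gaussian variable $\xi$, define
\[
\fp=\E_\xi[\xi f(\xi)],\qquad \ft=\E_\xi[(\xi^3-3\xi)f(\xi)],\qquad \fs=\E_\xi[f(\xi)^2].
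\]
For smooth $f$, integration by parts identifies the first two with the Gaussian means of $f'$ and $f^{(3)}$. We write $\|\cdot\|$ for the operator norm and $U=A(A^TA)^{-1/2}$ for the left-singular frame of $A$. The asymptotic statements use the following assumptions.
\begin{enumerate}
\item[(A1)] The sources are independent and share a fixed symmetric law with finite moments. Its excess kurtosis is $\kappa=\E[s_1^4]-3$.
\item[(A2)] The entries of $A$ and $a$ are independent $\mathcal{N}[0,1/n]$ variables.
\item[(A3)] The function $f$ is fixed, measurable and odd, with $\fp\ne0$. Moreover, $\E_\xi[f(\sigma_0\xi)^2]<\infty$ for some $\sigma_0>1$, and each moment of $f_1$, over sources and weights jointly, stays bounded as $n\to\infty$.
\item[(A4)] For a constant $C_0$, we have $0<\|B\|^2\le C_0\,\lambda_{\min}(U^TB^TBU)$.
\end{enumerate}
This is the original setting, with its tacit integrability conditions made explicit. Those in (A3) hold for every $f$ of polynomial growth, including the sign function and the cube. Condition (A4) holds whenever $B$ is sufficiently isotropic in the original sense, that is, whenever $B^TB$ has bounded condition number. The matrix $B$ may depend on $A$ and $a$.

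All limits are taken as $n\to\infty$ and $N/n\to\infty$, at arbitrary rates. The symbols $O_P$ and $o_P$ refer to probability over the weights and, for matrices, to the operator norm.

\subsection{Conditioning on the sources reveals the spectral gap}
Absorb the offset by setting
\[
\tilde s=(s,1)\in\mathbb{R}^{n+1},\qquad \sigma=|\tilde s|/\sqrt n,\qquad \theta=\tilde s/|\tilde s|,
\]
and let $g_i$ be the $i$-th row of $\sqrt n\,(A,a)$. The $g_i$ are independent standard Gaussian vectors, and $f_i=f(\sigma\,g_i\cdot\theta)$. For each fixed $s$, the variable $g_i\cdot\theta$ is exactly standard Gaussian. Let $h_k$ be the orthonormal Hermite polynomials and $c_k(\sigma)=\E_\xi[f(\sigma\xi)h_k(\xi)]$. Because $f$ is odd,
\begin{equation}\label{expand}
f(\sigma\,g\cdot\theta)=\gamma(\sigma)\,\frac{g\cdot\tilde s}{\sqrt n}+r(g,s),\qquad
r(g,s)=\sum_{k=3,5,\dots}c_k(\sigma)h_k(g\cdot\theta),
\end{equation}
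where $\gamma(\sigma)=c_1(\sigma)/\sigma$.

The bases therefore consist of the linear mixture $As+a$, multiplied by a common gain $\gamma(\sigma)$, and of remainders that turn out to be nearly uncorrelated. The mean gain produces $H$. The remainders and the fluctuation of the gain produce the two terms of $\Sigma$ below.

\paragraph{Proposition.}
{\it Assume (A1)--(A3), and put $v=\fs-\fp^2$, $\beta=(\kappa+2)\ft^2/(4n)$, and $\omega=1+N/n^2$. Then}
\begin{align}
H&=\fp A+o_P\big(\sqrt{N/n}\big),\label{H}\\
\Sigma&=vI+\beta(AA^T+aa^T)+O_P(n^{-1/12}\omega).\label{Sigma}
\end{align}

The proof is in Section 4.4. The nonzero eigenvalues of $HH^T$ are thus of order $N/n$, while $\|\Sigma\|=O_P(1+N/n^2)$.

\subsection{Asymptotic linearization theorem}
When $BH$ has rank $n$, define the linearization error and the gap ratio by
\[
\varepsilon=(BH)^+B\phi,\qquad \delta=\frac{\|B\Sigma B^T\|}{\lambda_{\min}(H^TB^TBH)},
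\]
where $M^+=(M^TM)^{-1}M^T$.

\paragraph{Theorem (asymptotic linearization).}
{\it (i) Whenever $\delta\le1/2$, there is an orthogonal matrix $\Omega$ such that
\begin{equation}\label{main1}
u=\Omega(s+\varepsilon)+\eta,\qquad \Cov[\varepsilon]=(BH)^+B\Sigma B^T(BH)^{+T},
\end{equation}
with $\|\Cov[\varepsilon]\|\le\delta$ and $\|\Cov[\eta]\|\le3\delta^2$.

(ii) Under (A1)--(A4), $\delta=O_P(n/N+1/n)$. Consequently, uniformly over directions and in particular over elements,
\begin{equation}\label{main2}
\sup_{|e|=1}\E\big[(e\cdot(u-\Omega s))^2\big]^{1/2}=O_P\Big(\sqrt{\frac nN}+\frac1{\sqrt n}\Big).
\end{equation}

(iii) Under (A1)--(A4), put $L=(BU)^+B$, $\Delta=(L-U^T)(L-U^T)^T$, and $\zeta=\sqrt{n/N}\,La$. Then $\Delta$ and $\zeta$ are $O_P(1)$, and
\begin{equation}\label{main3}
\begin{split}
\Cov[\varepsilon]={}&\frac nN\bigg(\frac{\fs}{\fp^2}-1\bigg)(I+\Delta)
+\Big(1+\frac\kappa2\Big)\frac{\ft^2}{2n\fp^2}\,(I+\zeta\zeta^T)\\
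&+o_P\Big(\frac nN+\frac1n\Big).
\end{split}
\end{equation}
If $U^TB^TBU=I+o_P(1)$, then $\Delta=U^T(B^TB-I)^2U+o_P(1)$. If $a$ is independent of $(A,B)$, then $\zeta=o_P(1)$.}

\medskip
Part (i) is Lemma 3, and parts (ii) and (iii) are derived in Section 4.5.

\subsection{The error covariance depends on the source kurtosis}
The original formula for $\Cov[\varepsilon]$ has $1$ in place of $1+\kappa/2$. The following example shows, independently of our proof, that a change is necessary. Take $s_k=\pm1$, $f(y)=y^3$ and $B=I$, so that $\kappa=-2$. For a row $w$ of $(A,a)$,
\[
(w\cdot\tilde s)^3=\sum_k(3|w|^2w_k-2w_k^3)\tilde s_k+6\sum_{j<k<l}w_jw_kw_l\,\tilde s_j\tilde s_k\tilde s_l .
\]
The first $n$ coefficients of the first sum form a row of $H$, and the second sum is the corresponding element of $\phi$. By parity, their products have mean zero over $w$. For fixed $n$, the law of large numbers then gives $\varepsilon=(H^TH/N)^{-1}H^T\phi/N\to0$ for every $s$ as $N\to\infty$. Without the factor, the formula would predict $\Cov[\varepsilon]\approx(2/n)I$. For uniform sources the factor is $2/5$, which is consistent with the overestimate reported for Fig.~3D of Isomura and Toyoizumi (2021).

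The other differences make approximations of the original derivation explicit. The term $\eta$ is the eigenvector correction neglected there; by (i), it changes the error covariance only by $O(\delta^{3/2})$. The normalization $U^TB^TBU\approx I$ is the one used in their Section 4.5, and \eqref{main3} holds with or without it. The rank-one term $\zeta\zeta^T$ matters only if $B$ is adapted to the offsets, and even then it adds only $O_P(n^{-2})$ to the element-wise mean squared error $\tr\,\Cov[\varepsilon]/n$.

\section{Discussion}
Equation \eqref{expand} explains both terms of the error. The remainders act as sensor noise of variance $v$, which the encoder averages down by the factor $n/N$. The gain is shared by all bases, so additional sensors cannot remove its fluctuation. That fluctuation is driven by $|s|^2/n$, whose variance is $(\kappa+2)/n$. This one scalar accounts for the major eigenmodes that the original derivation extracts from Hadamard powers of $AA^T$.

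Like the original theorem, ours concerns the population covariance and the reduction to a linear mixture. Finite samples and the convergence of a subsequent ICA algorithm are separate questions.

\section{Methods}
We write $\E_g$ for the average over weights, and $\lesssim$ for an inequality up to a constant independent of $n$ and $N$. Four textbook facts are used.
\begin{enumerate}
\item[(F1)] For unit vectors $\theta,\theta'$, we have $\E_g[h_j(g\cdot\theta)h_k(g\cdot\theta')]=\delta_{jk}(\theta\cdot\theta')^k$, and $h_k(g\cdot\theta)$ is orthogonal to all polynomials in $g$ of degree below $k$ (Janson, 1997).
\item[(F2)] A polynomial $P$ of degree at most $d$ in Gaussian variables satisfies $\|P\|_{L^p}\le C_{d,p}\|P\|_{L^2}$ for $2\le p<\infty$ (hypercontractivity; Janson, 1997). The triangle inequality for $\sum_kP_k^2$ in $L^{p/2}$ extends this to vector-valued $P$.
\item[(F3)] A sum of $n$ independent copies of a centered variable with finite moments is $O(\sqrt n)$ in every $L^p$, $p<\infty$ (Marcinkiewicz \& Zygmund, 1937).
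\item[(F4)] If $N/m\to\infty$, all singular values of an $N\times m$ standard Gaussian matrix are $\sqrt N(1+o_P(1))$ (Davidson \& Szarek, 2001).
\end{enumerate}

We identify a function $\chi(g,s)$ with the operator $z\mapsto\E[\chi(\cdot,s)z(s)]$ from $L^2(s)$ to $L^2(g)$. Then $\chi\chi^*$ has kernel $\E[\chi(g,s)\chi(g',s)]$, and $\chi^*\chi$ has kernel $\E_g[\chi(g,s)\chi(g,s')]$. The Schatten norm $\|\cdot\|_p$ is the $\ell^p$ norm of the singular values. Recall that $\|\cdot\|_2$ is the $L^2$ norm of the kernel, and that
\[
\|S\|\le\|S\|_4,\qquad \|ST\|_p\le\|S\|\,\|T\|_p,\qquad \|ST\|_2\le\|S\|_4\|T\|_4 .
\]

\subsection{Lemma 1}
{\it Fix $d\ge1$. If $\chi(g,s)=\sum_{k\ge d}b_k(s)h_k(g\cdot\theta)$ and $m(s)^2=\sum_kb_k(s)^2$, then}
\[
\|\chi\|_4\lesssim n^{-d/4}\,\|m\|_{L^4}.
\]

\noindent{\it Proof.} Let $s'$ be an independent copy of $s$. By (F3), both $q=\sigma^2-1$ and $\tilde s\cdot\tilde s'/n$ are $O(n^{-1/2})$ in every $L^p$. Since $\sigma\ge n^{-1/2}$, we have $1/\sigma\le2+2\sqrt n\,|q|$, which is bounded in every $L^p$. Hence $\rho=\theta\cdot\theta'$ is $O(n^{-1/2})$ in every $L^p$. By (F1), the kernel of $\chi^*\chi$ is $\sum_{k\ge d}b_k(s)b_k(s')\rho^k$. Two applications of Cauchy--Schwarz give
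\[
\|\chi\|_4^4=\|\chi^*\chi\|_2^2\le\E[m(s)^2m(s')^2\rho^{2d}]\le\E[m^4]\,\E[\rho^{4d}]^{1/2}\lesssim n^{-d}\,\E[m^4].
\]
\hfill$\Box$

\medskip
\noindent{\it Remark.} Let $F(\sigma)$ be any of the three functions
\[
\gamma(\sigma),\qquad c_3(\sigma)-c_3(1)\sigma^3,\qquad v(\sigma)=\E_g[r^2]=\E_\xi[f(\sigma\xi)^2]-c_1(\sigma)^2 .
\]
By (A3), $F$ is smooth near $1$, because derivatives in $\sigma$ fall on the Gaussian density. By (A3) and the bound on $1/\sigma$, $F(\sigma)$ is bounded in every $L^p$. Also, $|F(\sigma)-F(1)-F'(1)q/2|\lesssim q^2(1+|F(\sigma)|)$, by Taylor's theorem for small $|q|$ and trivially otherwise. Therefore
\begin{equation}\label{taylor}
F(\sigma)=F(1)+\tfrac12F'(1)\,q+O(1/n)\quad\text{in every }L^p .
\end{equation}
Note that $v(1)=v$. From $\gamma(\sigma)=(2\pi)^{-1/2}\sigma^{-3}\int yf(y)e^{-y^2/2\sigma^2}dy$ we get $\gamma(1)=\fp$ and $\gamma'(1)=\ft$.

\subsection{Lemma 2}
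{\it For a symmetric kernel $K(g,g')$, let $K^\circ$ be the $N\times N$ matrix with zero diagonal and off-diagonal entries $K(g_i,g_j)$. Then $\E_g\|K^\circ\|^2\le N^2\|K\|_2^2$. If $K$ is a polynomial of degree at most $10$, then also}
\[
\E_g\|K^\circ\|^6\lesssim N^6\|K\|^2\|K\|_4^4+N^5\|K\|^2\|K\|_2^4+N^4\|K\|_2^6 .
\]

\noindent{\it Proof.} The first bound holds for the Frobenius norm. For the second, expand $\E_g\tr[(K^\circ)^6]$ over closed walks of length six in which consecutive vertices differ. A walk with six distinct vertices contributes $\tr[K^6]\le\|K\|^2\|K\|_4^4$. A walk with five consists of two cycles, of lengths $2,4$ or $3,3$, joined at one vertex $g$. With $k_g=K(g,\cdot)$, it contributes the mean of $\langle k_g,k_g\rangle\langle k_g,K^2k_g\rangle$ or of $\langle k_g,Kk_g\rangle^2$, which is at most $\|K\|^2\,\E_g[K(g_1,g_2)^4]$. Each of the $O(N^4)$ other walks contributes at most $\E_g[K(g_1,g_2)^6]$, by H\"older's inequality. Now apply (F2). \hfill$\Box$

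\subsection{Lemma 3}
{\it Part (i) of the theorem holds.}

\medskip
\noindent{\it Proof.} Put $S=BH$, $R=B\Sigma B^T$ and $\lambda=\lambda_{\min}(S^TS)$, so that $\|S^+\|=\lambda^{-1/2}$ and $\|R\|=\delta\lambda$. Then $\Cov[\varepsilon]=S^+RS^{+T}$ has norm at most $\delta$.

Let $\Lambda_m$ and $P_m$ hold the minor eigenvalues and eigenvectors of $\Cov[x]=SS^T+R$. Weyl's inequality gives $\|\Lambda_m\|\le\delta\lambda$. Multiplying $SS^TP_m=P_m\Lambda_m-RP_m$ by $(S^TS)^{-1}S^+$ gives $\|S^+P_m\|\le2\delta\lambda^{-1/2}$. By \eqref{split},
\[
s+\varepsilon=S^+(x-\E[x])=Ju+z,
\]
where $J=S^+P_M\Lambda_M^{1/2}\Omega_M^T$ and $z=S^+P_mP_m^T(x-\E[x])$. The vectors $u$ and $z$ are uncorrelated, $\Cov[u]=I$, and $\|\Cov[z]\|\le4\delta^3\le\delta$. Hence $JJ^T-I=\Cov[\varepsilon]-\Cov[z]$ lies between $-\delta I$ and $\delta I$. The polar decomposition of $J$ provides an orthogonal $\Omega$ with $\|I-\Omega J\|\le\delta$. Finally, $\eta=(I-\Omega J)u-\Omega z$ satisfies $\|\Cov[\eta]\|\le\delta^2+4\delta^3\le3\delta^2$. \hfill$\Box$

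\subsection{Derivation of the signal and residual covariances}
We prove the proposition. The coordinates of $\tilde s$ are an orthonormal basis of the affine functions in $L^2(s)$. Let $\Pi$ project onto their orthogonal complement. Then $\phi_i=\Pi f_i$, so \eqref{expand} gives $\phi_i=\phi(g_i,s)$ with
\[
\phi=\ell+\psi,\qquad \ell(g,s)=\frac{g\cdot t(s)}{\sqrt n},\qquad t=\Pi(\gamma\tilde s),\qquad \psi=r\Pi .
\]
With the kernel $K(g,g')=\E[\phi(g,s)\phi(g',s)-\ell(g,s)\ell(g',s)]$, this yields
\begin{equation}\label{exact}
\Sigma=(A,a)\,\E[tt^T]\,(A,a)^T+\big(K(g_i,g_j)\big)_{i,j\le N}.
\end{equation}
The superscript ``lo'' denotes orthogonal projection in $L^2(g)$ onto polynomials of degree at most $5$, and ``hi'' denotes the rest. By (F1), these operations truncate the Hermite series. They increase no Schatten or operator norm.

\paragraph{Step 1: the gain.}
The function $\gamma$ is even in each source. By symmetry, $t_k=(\gamma-\bar\gamma_k)\tilde s_k$ with $\bar\gamma_k=\E[\gamma\tilde s_k^2]$, and $\E[tt^T]$ is diagonal. Since $\E[q\tilde s_k^2]=O(1/n)$, equation \eqref{taylor} gives
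\[
\bar\gamma_k=\fp+O(1/n),\qquad t_k=\tfrac12\ft\,q\,\tilde s_k+O(1/n)\quad\text{in }L^2 .
\]
Now $\E[q^2]=(\kappa+2)/n+n^{-2}$, and $q$ is independent of $\tilde s_k$ apart from a summand of order $1/n$. Hence
\begin{equation}\label{gain}
\E[tt^T]=\beta I+O(n^{-3/2}).
\end{equation}
By (F4), the first term of \eqref{exact} is $\beta(AA^T+aa^T)+O_P(n^{-1/2}\omega)$.

\paragraph{Step 2: operator bounds.}
We claim that
\begin{equation}\label{norms}
\|\ell\|\lesssim n^{-1},\quad \|\ell\|_4+\|r\|_4\lesssim n^{-3/4},\quad \|r\hi\|_4\lesssim n^{-7/4},\quad \|\psi\|\lesssim n^{-5/4}.
\end{equation}
The bounds on $\ell$ hold because $\|\ell\|^2=\|\E[tt^T]\|/n$ and $\ell$ has rank at most $n+1$. Those on $r$ are Lemma 1 with $d=3$ and $d=7$, and they pass to $\psi=r\Pi$. For the last bound, write
\[
r=c_3(1)\sigma^3h_3+\big(c_3(\sigma)-c_3(1)\sigma^3\big)h_3+\sum_{k\ge5}c_k(\sigma)h_k .
\]
The second and third terms have norm $O(n^{-5/4})$, by Lemma 1 and \eqref{taylor}. For the first, take $z=\Pi z$ with $\E[z^2]=1$. By (F1),
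\[
\E_g\Big[\E[\sigma^3h_3(g\cdot\theta)\,z]^2\Big]=n^{-3}\sum_{j,k,l}\E\big[z\,\Pi(\tilde s_j\tilde s_k\tilde s_l)\big]^2\lesssim n^{-3}.
\]
The inequality is Bessel's. Indeed, each nonzero $\Pi(\tilde s_j\tilde s_k\tilde s_l)$ occurs at most six times and has one of the forms
\[
s_js_k,\quad s_j^2-1,\quad s_js_ks_l,\quad (s_j^2-1)s_k,\quad s_j^3-(\kappa+3)s_j
\]
with distinct indices. By (A1), these functions are orthogonal and bounded in $L^2$. This proves \eqref{norms}.

\paragraph{Step 3: off-diagonal entries.}
Split $K=K_0+K_1$ into the symmetric kernels
\begin{align*}
K_0&=\phi\lo(\phi\lo)^*-\ell\ell^*=\psi\lo(\phi\lo)^*+\ell(\psi\lo)^*,\\
K_1&=\phi\phi^*-\phi\lo(\phi\lo)^*=\psi\hi\phi^*+\phi\lo(\psi\hi)^* .
\end{align*}
Multiplying the bounds in \eqref{norms} gives
\[
\|K_0\|\lesssim n^{-9/4},\quad\|K_0\|_4\lesssim n^{-2},\quad\|K_0\|_2\lesssim n^{-3/2},\quad\|K_1\|_2\lesssim n^{-5/2}.
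\]
The kernel $K_0$ is a polynomial of degree at most $10$, and $N\le n^2\omega$. So Lemma 2 gives $\E_g\|K_1^\circ\|^2\lesssim\omega^2/n$ and
\[
\E_g\|K_0^\circ\|^6\lesssim N^6n^{-25/2}+N^5n^{-21/2}+N^4n^{-9}\lesssim n^{-1/2}\omega^6 .
\]
Thus $\|K^\circ\|=O_P(n^{-1/12}\omega)$.

\paragraph{Step 4: diagonal entries.}
Define $Y(g)=\E[r\tilde s]$ and $Z(g)=\E[r^2-v(\sigma)]$, and form the vector $V=(Y,Z,g/n)$. We have $K(g,g)=\E[\psi^2]+2\E[\ell\psi]$, where
\[
\E[\psi^2]=\E[v(\sigma)]+Z-|Y|^2,\qquad \E[\ell^2]\lesssim|g/n|^2 .
\]
By \eqref{taylor} and Cauchy--Schwarz, $|K(g,g)-v|\lesssim n^{-1}+|V|+|V|^2$.

Next we show that
\[
\E_g|V|^2\lesssim n^{-1},\qquad \E_g|V\hi|^2\lesssim n^{-3}.
\]
For $g/n$ this is clear. For $Y$, combine \eqref{norms} with $\E_g|Y|^2=\|r(I-\Pi)\|_2^2\le\sqrt{n+1}\,\|r\|_4^2$ and the same inequality for $Y\hi$ and $r\hi$. Finally, $Z$ is the image of the constant function $1$ under the operator $r^2-v(\sigma)$. For fixed $s$ this kernel is an even, centered function of $g\cdot\theta$. So Lemma 1 applies to it with $d=2$ and to its high part with $d=6$, where $\|m\|_{L^4}\lesssim1$ by (A3).

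By (F2), $\E_g|V\lo|^6\lesssim n^{-3}$. Bounding maxima by sums, we obtain
\begin{equation}\label{max}
\max_i|V(g_i)|=O_P\big((N/n^3)^{1/6}+(N/n^3)^{1/2}\big)=O_P(n^{-1/6}\omega^{1/2}).
\end{equation}
Hence $\max_i|K(g_i,g_i)-v|=O_P(n^{-1/6}\omega)$. Together with \eqref{exact} and Steps 1 and 3, this proves \eqref{Sigma}.

\paragraph{Step 5: the signal.}
Let $X$ be the matrix with rows $Y(g_i)$. By \eqref{expand}, $H-\bar\gamma_1A$ consists of the first $n$ columns of $X$. The entries of $XX^T$ come from the kernel $r(I-\Pi)r^*$, whose $\|\cdot\|_2$ norm is at most $\|r\|_4^2\lesssim n^{-3/2}$. Lemma 2 and \eqref{max} give $\|X\|^2=O_P(Nn^{-3/2}+\omega)=o_P(N/n)$. Since $\bar\gamma_1=\fp+O(1/n)$, this proves \eqref{H}. \hfill$\Box$

\subsection{Derivation of the error covariance}
We prove parts (ii) and (iii). Rescaling $B$ changes none of $\delta$, $\varepsilon$ and $L$, so in deriving \eqref{main2} and \eqref{main3} we may take $\|B\|=1$. By (F4), $A=\sqrt{N/n}\,(U+o_P(1))$ and $|a|^2=O_P(N/n)$. The proposition becomes
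\[
H=\fp\sqrt{N/n}\,\big(U+o_P(1)\big),\qquad
\Sigma=vI+\beta\Big(\frac NnUU^T+aa^T\Big)+o_P(\omega).
\]
By (A4), the singular values of $BU$ lie in $[C_0^{-1/2},1]$. Hence $\lambda_{\min}(H^TB^TBH)\gtrsim N/n$ with probability tending to one, while $\|\Sigma\|=O_P(\omega)$. So $\delta=O_P(\omega n/N)=O_P(n/N+1/n)$, and part (i) gives \eqref{main2}.

The same bound on the singular values gives $\|L\|^2\le C_0$ and
\[
(BH)^+B=\fp^{-1}\sqrt{n/N}\,\big(L+o_P(1)\big).
\]
Since $LU=I$, we have $LL^T=I+\Delta$. Substitution into \eqref{main1} yields
\[
\Cov[\varepsilon]=\frac{n}{N}\,\frac{v}{\fp^2}\,(I+\Delta)+\frac{\beta}{\fp^2}\,(I+\zeta\zeta^T)+o_P\Big(\frac{\omega n}N\Big),
\]
which is \eqref{main3}.

Now return to the original scale of $B$. If $U^TB^TBU=I+o_P(1)$, then $\|B\|=O_P(1)$ by (A4). Therefore $L-U^T=U^T(B^TB-I)+o_P(1)$, which gives the stated form of $\Delta$. If $a$ is independent of $(A,B)$, the mean of $|\zeta|^2$ over $a$ is $\tr[LL^T]/N\le C_0n/N\to0$. \hfill$\Box$

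\section*{References}
\begingroup
\setlength{\parindent}{0pt}
\setlength{\parskip}{4pt}

Comon, P. (1994) Independent component analysis, a new concept? Signal Process 36(3):287-314.

Daniely, A., Frostig, R. \& Singer, Y. (2016) Toward deeper understanding of neural networks: The power of initialization and a dual view on expressivity. Adv Neural Inf Proc Sys 29.

Davidson, K.R. \& Szarek, S.J. (2001) Local operator theory, random matrices and Banach spaces. Handbook of the Geometry of Banach Spaces, Vol.~1 (North-Holland), pp 317-366.

Davis, C. \& Kahan, W.M. (1970) The rotation of eigenvectors by a perturbation. III. SIAM J Numer Anal 7(1):1-46.

El Karoui, N. (2010) The spectrum of kernel random matrices. Ann Stat 38(1):1-50.

Hu, H. \& Lu, Y.M. (2023) Universality laws for high-dimensional learning with random features. IEEE Trans Inf Theory 69(3):1932-1964. arXiv:2009.07669.

Hyv\"arinen, A. \& Pajunen, P. (1999) Nonlinear independent component analysis: Existence and uniqueness results. Neural Netw 12(3):429-439.

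Isomura, T. \& Toyoizumi, T. (2020) Dimensionality reduction to maximize prediction generalization capability. arXiv:2003.00470.

Isomura, T. \& Toyoizumi, T. (2021) On the achievability of blind source separation for high-dimensional nonlinear source mixtures. Neural Comput 33(6):1441-1468. arXiv:1808.00668.

Janson, S. (1997) Gaussian Hilbert Spaces. (Cambridge University Press).

Kaushik, C., Romberg, J. \& Muthukumar, V. (2025) A general technique for approximating high-dimensional empirical kernel matrices. arXiv:2511.03892.

Marcinkiewicz, J. \& Zygmund, A. (1937) Sur les fonctions ind\'ependantes. Fund Math 29:60-90.

Mei, S., Misiakiewicz, T. \& Montanari, A. (2022) Generalization error of random feature and kernel methods: Hypercontractivity and kernel matrix concentration. Appl Comput Harmon Anal 59:3-84. arXiv:2101.10588.

\endgroup
\end{document}
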